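# Efficient Criteria for Risk Neutral Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear investment rule can be estimated by maximising in-sample profit, or by maximising any other criterion whose conditional mean has the sign of expected returns. We ask which criterion should be used. We assume independent observations, a correctly specified rule, and smoothness, non-degeneracy and moment conditions, and we measure loss by the mean of its cube root limit law. In any dimension, a single reweighting of the profit criterion does at least as well as every other reweighting, even when each rival is judged by its own criterion. In linear homoskedastic models with unbounded predictors it is strictly more profitable than profit maximisation. The weights are explicit for one free parameter and for certain symmetric designs. For general designs, we show that $\ell_3$ Lewis weights can be improved upon, in their own loss, by a factor of at most 2.28. Finally, if the relative size of gains and losses is known, a rescaled criterion based on the signs of returns never loses more profit than the profit criterion. Without rescaling it can lose arbitrarily more.

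**Keywords:** Investment rules, Maximum score, Cube root asymptotics, Efficiency, Lewis weights.

**JEL:** C13, C14, C53, G11.

## 1 Introduction

An investor who will be judged by his profits may reasonably expect that the best way to fit an investment rule is to maximise the profit it would have made. Granger (1993) recommends this matching of estimation and evaluation as a general principle. Skouras (1998) develops it for a risk neutral investor, and Elliott and Lieli (2013) for binary decisions in general.

Skouras also observes that any sign-preserving transform of the conditional mean is a best predictor for this investor. When the model is correct, many criteria therefore identify the same rule. He proposes two, one built on returns and one on their signs. He suggests that the second may be more efficient, but has no distribution theory with which to decide.

We ask whether one of these many criteria is best. For smooth estimating equations the answer goes back to Aitken (1935) and Godambe (1960), and rests on the sandwich formula for the asymptotic covariance. Our estimators belong to the maximum score family (Manski 1985). Their limit is the point at which a Gaussian field with quadratic drift is largest (Kim and Pollard 1990), and no formula for its covariance is known in general when there are two or more free parameters.

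Our main result does without such a formula. Under the assumptions of Sections 2 and 3, one weighting of the data is at least as good as every rival weighting according to the loss that the rival was designed to minimise. It is not in general Aitken's weighting, since it must grow at least linearly with the size of the predictors.

Hansen and Dumitrescu (2022) compare tailored and likelihood-based estimators in regular, root-$N$ problems. Closest to our question is Kallus (2021), who reweights a treatment choice criterion to minimise a variance term governing its estimation error. We compare the limit laws of the estimators themselves, and know of no earlier efficiency theorem of this kind for cube root estimators. Like the Gauss–Markov theorem, ours concerns a class of estimators. Smoothed criteria (Horowitz 1992) and surrogate criteria (Liu *et al.* 2026) lie outside the class, and converge faster under further assumptions.

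Section 2 describes the criteria and their limits, and Section 3 proves that an efficient criterion exists. Section 4 gives explicit weights. Section 5 compares signs with returns, and Section 6 concludes.

## 2 Criteria and their losses

### 2.1 The class of criteria

Let $r$ be a return and $x=(x_0,z)$ a vector of predictors, with $z\in\mathbb R^d$. The vector $z$ may contain a constant. The investor is long when $x_0+c'z>0$, the coefficient of $x_0$ being fixed to remove the scale. The best rule has $c=b$, and we write $t=x_0+b'z$.

**Assumption 2.1** The observations $(r_i,x_i)$, $i\le N$, are i.i.d. The parameter set $B$ is compact and contains $b$ in its interior. The index $t$ has a conditional density $f(t|z)$ bounded by a constant $\bar f$. Also $E|z|<\infty$, and $\Pr(z'h=0)=0$ for every $h\ne0$.

A function $\psi(r,x)$ defines the estimator
$$B^N_\psi\in\arg\max_{c\in B}\sum_{i=1}^N\psi(r_i,x_i)\,\mathbf 1[x_{0i}+c'z_i>0]$$
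and the loss
$$D_\psi(c)=E\big\{\psi\cdot(\mathbf 1[t>0]-\mathbf 1[x_0+c'z>0])\big\}.$$
The **profit criterion** is $\psi=r$, and $D_r(c)$ is the expected profit forgone by using $c$.

**Definition 2.1** Put $G(t,z)=E(\psi|t,z)f(t|z)$ and $J(t,z)=E(\psi^2|t,z)f(t|z)$. The criterion $\psi$ is **regular** if:

1. $tG(t,z)\ge0$.
2. For almost every $z$, as $t\to0$, we have $G/t\to a_\psi(z)$ and $J\to v_\psi(z)$. Moreover $E(\psi^2\mathbf 1[|\psi|>k]\,|t,z)f(t|z)\to0$ as $(t,k)\to(0,\infty)$.
3. $|G|\le\bar a(z)|t|$ and $J\le\bar v(z)$, where $E(\bar a|z|^2)$ and $E(\bar v|z|)$ are finite.
4. Neither $a_\psi$ nor $v_\psi$ vanishes almost surely.

The first condition is correct specification. The functions $a_\psi$ and $v_\psi$ are the slope and the variance of the criterion on the boundary of the best rule, each multiplied by the density there. Define
$$V_\psi=E(a_\psi zz'),\qquad \gamma_\psi(h)=E(v_\psi|z'h|).$$
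By Assumption 2.1, $V_\psi$ is positive definite and $\gamma_\psi$ is a norm.

### 2.2 Asymptotic loss

Call $\gamma$ a **variogram** if $\gamma(h)=\int|\theta'h|\,d\nu(\theta)$ for a finite measure $\nu$ on the unit sphere. It determines a continuous centred Gaussian process $W$ with $W(0)=0$ and $E(W(h)-W(h'))^2=\gamma(h-h')$. For $V\succ0$ and a variogram $\gamma$ that is a norm, let
$$Z(h)=W(h)-\tfrac12h'Vh,\qquad \hat h=\arg\max Z,$$
$$M(V,\gamma)=E\max Z,\qquad \Sigma(V,\gamma)=E\,\hat h\hat h'.$$
A subscript $\psi$ means that $(V,\gamma)=(V_\psi,\gamma_\psi)$. The following is a version of Kim and Pollard's theorem.

**Proposition 1** Under Assumption 2.1, if $\phi$ and $\psi$ are regular, then in distribution
$$N^{1/3}(B^N_\psi-b)\to\hat h_\psi,\qquad N^{2/3}D_\phi(B^N_\psi)\to\tfrac12\hat h_\psi'V_\phi\hat h_\psi .$$

Proof: See Appendix A.

**Definition 2.2** The **asymptotic loss** from estimating with $\psi$ and evaluating with $\phi$ is the mean of the second limit,
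$$R(\phi,\psi)=\tfrac12\operatorname{tr}(V_\phi\Sigma_\psi).$$

Losses fall as $N^{-2/3}$. A ratio $\varrho$ of asymptotic losses thus corresponds to a ratio $\varrho^{3/2}$ of sample sizes.

### 2.3 Properties of the limit

**Proposition 2** The maximiser $\hat h$ is almost surely unique and has finite moments. Furthermore:

(a) $M(\alpha V,\lambda\gamma)=\alpha^{-1/3}\lambda^{2/3}M(V,\gamma)$ and $\Sigma(\alpha V,\lambda\gamma)=\alpha^{-4/3}\lambda^{2/3}\Sigma(V,\gamma)$ for $\alpha,\lambda>0$.

(b) $M$ is convex and differentiable in $V$, with gradient $-\frac12\Sigma$, and
$$M=\tfrac32\operatorname{tr}(V\Sigma).\tag{1}$$

(c) $M$ is nondecreasing in $\gamma$. It increases strictly when a nonzero variogram is added to $\gamma$.

(d) $M$ and $\Sigma$ are continuous in $(V,\gamma)$, under pointwise convergence of $\gamma$.

Proof: See Appendix A.

For $d=1$, identity (1) is known; see Groeneboom (2011), Janson (2013) and Pimentel (2014). It gives
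$$R(\psi,\psi)=\tfrac13M_\psi .$$
The loss of an estimator under its own criterion is therefore an expected maximum, and expected maxima can be compared.

The next result replaces the sandwich formula by an inequality. Its proof develops the covariance identities for maximisers in Pimentel (2014) and López and Pimentel (2018). Put $\kappa=3/(5\sqrt5)$.

**Proposition 3** For a regular criterion, $\Sigma\succ0$. With $\beta(z)=(z'\Sigma z)^{1/2}$,
$$\Sigma\succeq\kappa\,V^{-1}E\!\left(\frac{v(z)\,zz'}{\beta(z)}\right)V^{-1}.\tag{2}$$

Proof: Let $U$ be Gaussian white noise with intensity $P(dz)\,ds$, where $P$ is the law of $z$. Realise $W$ as
$$W(h)=\int\!\!\int_0^{z'h}\sqrt{v(z)}\,U(dz,ds).\tag{3}$$
Fix $e\ne0$ and $\varepsilon>0$. Let $\rho(z)^2=5(z'\Sigma z+\varepsilon|z|^2)$, and take the Epanechnikov density $p_z(s)=\frac{3}{4\rho}(1-s^2/\rho^2)_+$. For each fixed $z$,
$$\int p_z^2\,ds=\frac3{5\rho},\qquad E\,p_z(z'\hat h)\ge\frac{3}{4\rho}\Big(1-\frac15\Big)=\frac3{5\rho}.$$
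Put $k(z)=e'V^{-1}z$ and $X=\iint\sqrt v\,k\,p_z(s)\,U(dz,ds)$. Then $X$ has variance $T=E(3vk^2/(5\rho))\in(0,\infty)$, and
$$\Phi(h):=\operatorname{Cov}(X,W(h))=E\Big(vk\int_0^{z'h}p_z(s)\,ds\Big)$$
has a bounded continuous gradient.

Let $F(\tau)=\max_h\{Z(h)+\tau e'h\}$. Since $W$ has stationary increments, the maximiser has the law of $\hat h+\tau V^{-1}e$. Write $W=W^\circ+X\Phi/T$, with $W^\circ$ independent of $X$. Gaussian integration by parts in $X$ gives
$$E\{XF(\tau)\}=E\,\Phi(\hat h+\tau V^{-1}e).$$
Differentiate at $\tau=0$, using dominated convergence:
$$E(X\,e'\hat h)=\int vk^2\,E\{p_z(z'\hat h)\}\,P(dz)\ge T .$$
By Cauchy–Schwarz, $e'\Sigma e\ge T>0$. Letting $\varepsilon\downarrow0$ gives (2). ■

The right side of (2) is the sandwich covariance of a kernel estimator whose bandwidth is proportional to our estimator's own standard error. Large predictors are in effect given wide windows, which suggests that they deserve large weights.

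## 3 An efficient criterion

Fix a base criterion $y$. The leading case is $y=r$. Define its **information** and its **design measure** by
$$I(z)=a_y(z)^2/v_y(z),\qquad \mu(dz)=I(z)P(dz).$$

**Assumption 3.1** The criterion $y$ is regular, with $a_y,v_y>0$ almost surely. Condition 3 of Definition 2.1 holds with $\bar a$ and $\bar v$ constant multiples of $a_y$ and $v_y$. Finally $\int|z|^3d\mu<\infty$.

**Example 3.1** Let $r=t+u$, where $t$, $u$ and $z$ are independent, $t$ is Gaussian, $Eu=0$, $0<Eu^2<\infty$ and $E|z|^3<\infty$. Then $y=r$ satisfies Assumption 3.1, and $a_r$, $v_r$ and $I$ are constant. □

Let $\mathcal C(y)$ be the class of regular criteria that are no more informative than $y$, in the sense that $a_\psi^2\le Iv_\psi$ almost surely. It contains every regular reweighting $k(x)y$ with $k\geq 0$ continuous in $t$ at $t=0$.

A **weight** is a nonzero, nonnegative element $w$ of the Hilbert space $L^2(|z|\,d\mu)$, whose norm we write $\|w\|$. It defines the criterion
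$$\psi_w=w(z)\,\frac{a_y(z)}{v_y(z)}\,y .$$
This criterion has slope $wI$ and variance $w^2I$, so that
$$V_w=\int w\,zz'\,d\mu,\qquad \gamma_w(h)=\int w^2|z'h|\,d\mu .$$
By Cauchy–Schwarz, $\operatorname{tr}V_w\le\|w\|(\int|z|^3d\mu)^{1/2}$. It follows that $\psi_w\in\mathcal C(y)$. Aitken's weighting is $w\equiv1$, and $y$ itself corresponds to $w=v_y/a_y$.

**Definition 3.1** A weight $w^*$ is **efficient** if
$$R(\psi,\psi_{w^*})\le R(\psi,\psi)\quad\text{for every }\psi\in\mathcal C(y).\tag{4}$$

**Proposition 4** Under Assumptions 2.1 and 3.1, in any dimension $d$:

(a) An efficient weight exists.

(b) Every efficient weight satisfies $w^*(z)\ge c|z|$ almost surely, for some $c>0$.

(c) Inequality (4) is strict unless $\psi$ has the slope and variance of $\psi_w$ for some efficient $w$.

Proof: Write $M(w)=M(V_w,\gamma_w)$, and similarly $\Sigma_w$, $Z_w$ and $\hat h_w$.

*Step 1: Reduction to weights.* Given $\psi\in\mathcal C(y)$, put $w=a_\psi/I$. Then $w^2I\le v_\psi$, so $w$ is a weight. Also $V_w=V_\psi$, and $\gamma_\psi-\gamma_w$ is a variogram. By Proposition 2(c), $R(\psi,\psi)\ge\frac13M(w)$, strictly unless $v_\psi=w^2I$ almost surely. Hence $w^*$ is efficient if and only if
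$$M(w)\ge\tfrac32\operatorname{tr}(V_w\Sigma_{w^*})\quad\text{for every weight }w.\tag{5}$$

*Step 2: Convexity and coercivity.* Build all the processes $Z_w$ from the same white noise, as in (3), with $\sqrt v=w\sqrt I$. Then $Z_w$ is linear in $w$. So $M(w)$ is positively homogeneous, and
$$M(w_1+w_2)\le M(w_1)+M(w_2).\tag{6}$$
If equality holds, the maximiser of $Z_{w_1}+Z_{w_2}$ almost surely maximises both terms. In that case $\hat h_{w_1}=\hat h_{w_2}$ and $\Sigma_{w_1}=\Sigma_{w_2}$.

Since $\sum_j|z_j|\ge|z|$, some coordinate vector $e$ has $\gamma_w(e)\ge\|w\|^2/d$. Maximising only along $e$, and using Proposition 2(a) in one dimension, gives
$$M(w)\ge c_1\gamma_w(e)^{2/3}(e'V_we)^{-1/3}\ge c_2\|w\|,\tag{7}$$
with $c_1,c_2>0$ independent of $w$.

*Step 3: Best responses.* Let $\mathcal S$ be the compact convex set of positive semidefinite matrices with unit trace. For $S\in\mathcal S$ consider
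$$m(S)=\inf\{M(w):\operatorname{tr}(V_wS)=1\}.\tag{8}$$
Suppose that $S_n\to S$, that $\operatorname{tr}(V_{w_n}S_n)=1$, and that $\limsup M(w_n)\le m(S)$. We claim that, along a subsequence, $\Sigma_{w_n}\to\Sigma_w$ for some solution $w$ of (8).

By (7) we may assume that $w_n$ converges weakly to some $w\ge0$. The entries of $zz'/|z|$ lie in $L^2(|z|\,d\mu)$, so $V_{w_n}\to V_w$. Hence $\operatorname{tr}(V_wS)=1$, and $w$ is a weight. Now
$$\gamma_{w_n}(h)=\gamma_w(h)+2\int w(w_n-w)|z'h|\,d\mu+\int(w_n-w)^2|z'h|\,d\mu .$$
The middle term tends to zero by weak convergence. The last terms are variograms whose measures on the sphere have bounded mass, so along a subsequence they converge to a variogram $\gamma^\circ$. By Proposition 2(d),
$$M(V_w,\gamma_w+\gamma^\circ)=\lim M(w_n)\le m(S)\le M(w).$$
Proposition 2(c) forces $\gamma^\circ=0$. Thus $w$ solves (8), and $\Sigma_{w_n}\to\Sigma_w$, as claimed.

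Taking $S_n=S$ and a minimising sequence shows that (8) has a solution. Any two solutions give equality in (6), because their average is feasible. They therefore share one covariance matrix, which we call $\Sigma(S)$. Rescaling a solution at $S$ shows that $\limsup m(S_n)\le m(S)$ whenever $S_n\to S$. The claim then shows that $\Sigma(S)$ is continuous in $S$.

*Step 4: A fixed point.* By Brouwer's theorem, the map $S\mapsto\Sigma(S)/\operatorname{tr}\Sigma(S)$ has a fixed point. Let $w^*$ solve (8) there. Then $S$ is proportional to $\Sigma_{w^*}$, and homogeneity gives, for every weight $w$,
$$\frac{M(w)}{\operatorname{tr}(V_w\Sigma_{w^*})}\ge\frac{M(w^*)}{\operatorname{tr}(V_{w^*}\Sigma_{w^*})}=\frac32 .$$
The last equality is (1). This is (5), and (a) is proved.

*Step 5: Growth.* Let $w^*$ be efficient and let $K$ be a Borel set. Put $w_\varepsilon=w^*+\varepsilon|z|\mathbf 1_K$, and choose $C$ with $|h|\le C\gamma_{w^*}(h)$ for all $h$. Then $V_{w_\varepsilon}\succeq V_{w^*}$ and
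$$\gamma_{w_\varepsilon}\le\Big(1+2C\varepsilon\int_Kw^*|z|^2d\mu+O(\varepsilon^2)\Big)\gamma_{w^*}.$$
Proposition 2 bounds $M(w_\varepsilon)$ from above, and (5) bounds it from below. Comparing terms of order $\varepsilon$ gives
$$\tfrac43\,C\,M(w^*)\int_Kw^*|z|^2d\mu\ \ge\ \tfrac32\int_K|z|\,z'\Sigma_{w^*}z\,d\mu .$$
Since $K$ is arbitrary and $\Sigma_{w^*}\succ0$, part (b) follows.

*Step 6: Equality.* Suppose that (4) is an equality. By Step 1, $\psi$ has the slope and variance of some $\psi_w$, and (5) is an equality at $w$. It is also an equality at $w^*$. Applying (5) to $w+w^*$ gives equality in (6). Hence $\Sigma_w=\Sigma_{w^*}$, so $w$ is efficient too. ■

Taking $y=r$, parts (b) and (c) show that
$$R(r,\psi_{w^*})<R(r,r)$$
whenever $|z|a_r/v_r$ is essentially unbounded. In Example 3.1 this happens whenever $z$ is unbounded. The investor then earns strictly more, in the limit, by declining to maximise profit. Aitken's weighting is likewise inefficient whenever $z$ is unbounded.

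Since $V_\psi\succ0$, inequality (4) also shows that no criterion in $\mathcal C(y)$ has $\Sigma_\psi\preceq\Sigma_{w^*}$ unless the two matrices are equal. If the class has a smallest covariance matrix, it must be $\Sigma_{w^*}$.

## 4 Explicit weights

A linear change of the predictors leaves every $R(\phi,\psi)$ unchanged. We use this freely below.

### 4.1 Symmetric designs

**Proposition 5** Let Assumptions 2.1 and 3.1 hold. Suppose that, for some $L\succ0$, the line spanned by $L^{1/2}z$ is uniformly distributed under the measure $(z'Lz)^{3/2}\mu(dz)$. Then $w^*(z)=(z'Lz)^{1/2}$ is efficient.

Proof: Take $L$ to be the identity. Let $\lambda$ be the image of $|z|^3\mu(dz)$ on the space of lines $\pm\theta$. Given a weight $w$, let $u(\theta)$ be the conditional mean of $w/|z|$ given the line, under $|z|^3\mu(dz)$. Replacing $w$ by $|z|u$ preserves $V_w$, and by Jensen's inequality it does not increase $\gamma_w$. So $M(w)\ge M(|z|u)$.

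The weight $|z|u$ has $V=\int u\,\theta\theta'd\lambda$ and $\gamma(h)=\int u^2|\theta'h|\,d\lambda$. Thus $u\mapsto M(|z|u)$ is invariant under rotations. It is also convex, and continuous on the nonzero nonnegative elements of $L^2(\lambda)$. Averaging over rotations gives $M(|z|u)\ge\bar uM(w^*)$, where $\bar u$ is the mean of $u$.

By symmetry, $\Sigma_{w^*}$ is a multiple of the identity. Since $\operatorname{tr}V_w=\bar u\operatorname{tr}V_{w^*}$, identity (1) gives $\bar uM(w^*)=\frac32\operatorname{tr}(V_w\Sigma_{w^*})$. This is (5). ■

The hypothesis always holds when $d=1$, and it holds whenever $\mu$ is elliptically symmetric about the origin.

**Example 4.1** In Example 3.1 let $z$ be spherically symmetric. The criterion $|z|\,r$ is then efficient. By Proposition 2(a), a radial weight has covariance proportional to $(Ew^2|z|)^{2/3}(Ew|z|^2)^{-4/3}$. To match the efficient criterion, the profit criterion therefore needs
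$$\frac{E|z|\;E|z|^3}{(E|z|^2)^2}$$
times as many observations. For $d=1$ this ratio is $4/\pi$ with a Gaussian predictor, and $2$ with a Student predictor with four degrees of freedom. It tends to infinity as the degrees of freedom fall to three. □

**Example 4.2** In Example 3.1 let $z=(1,\tilde x)$, where $\tilde x\in\mathbb R^{d-1}$ has density proportional to $(1+|\tilde x|^2)^{-(d+3)/2}$. This is a multivariate Student law with four degrees of freedom. Multiplying by $|z|^3$ gives the density $(1+|\tilde x|^2)^{-d/2}$, which is the uniform law on lines. So the criterion $(1+|\tilde x|^2)^{1/2}\,r$ is efficient. □

### 4.2 General designs

Without symmetry there is still a natural choice of $L$. Maximise $\det L$ over positive semidefinite matrices subject to $\int(z'Lz)^{3/2}d\mu\le d$. The first order condition is
$$L^{-1}=\int(z'Lz)^{1/2}\,zz'\,d\mu .\tag{9}$$
This is the construction of Lewis (1978) for subspaces of $L_3$. Equation (9) can be solved by iterating it (Cohen and Peng 2015). We call $w_L(z)=(z'Lz)^{1/2}$ the **Lewis weight**. Note that $V_{w_L}=L^{-1}$.

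**Proposition 6** Under Assumptions 2.1 and 3.1, every $\psi\in\mathcal C(y)$ satisfies
$$\operatorname{tr}(L^{-1}\Sigma_\psi)\ge\kappa^{2/3}d>0.416\,d ,$$
while
$$\operatorname{tr}(L^{-1}\Sigma_{w_L})\le3\cdot2^{-5/3}d<0.945\,d .$$
Hence $R(\psi_{w_L},\psi_{w_L})<2.28\,R(\psi_{w_L},\psi)$, whatever the design and the dimension.

Proof: Take $L$ to be the identity. Then $\int|z|\,zz'd\mu$ is the identity and $\int|z|^3d\mu=d$.

*Lower bound.* Write $V_\psi=E(X_1X_2')$, where $X_1=(v/\beta)^{1/2}z$ and $X_2=a(\beta/v)^{1/2}z$. Here $X_2=0$ where $v=0$, since $a=0$ there. The matrix Cauchy–Schwarz inequality gives $V^{-1}E(X_1X_1')V^{-1}\succeq(EX_2X_2')^{-1}$. Combining this with (2) and $a^2\le Iv$, we obtain
$$\kappa\,\Sigma^{-1}\preceq\int\beta\,zz'\,d\mu .$$
Taking traces,
$$\frac{\kappa d^2}{\operatorname{tr}\Sigma}\le\kappa\operatorname{tr}\Sigma^{-1}\le\int\beta|z|^2d\mu\le\Big(\int\beta^2|z|\,d\mu\int|z|^3d\mu\Big)^{1/2}=(d\operatorname{tr}\Sigma)^{1/2}.$$
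This rearranges to $\operatorname{tr}\Sigma\ge\kappa^{2/3}d$.

*Upper bound.* For $w_L=|z|$, the matrix $V$ is the identity, and Cauchy–Schwarz gives $\gamma(h)\le\sqrt d\,|h|$. Put $\sigma^2=\operatorname{tr}\Sigma/d$. By (1), $EW(\hat h)=2d\sigma^2$.

Take $k$ independent copies $(W_j,\hat h_j)$ and put $n=kd$. The process $\sum_jW_j(h_j)$ on $\mathbb R^n$ has increment variance at most $\sqrt n\,|h-h'|$. By the law of large numbers,
$$n^{-1}\sum_j|\hat h_j|^2\to\sigma^2,\qquad n^{-1}\sum_jW_j(\hat h_j)\to2\sigma^2 .$$
Fix $\rho>\sigma$. The maximum of the process over the ball of radius $\rho\sqrt n$ is nonnegative, so its mean is at least $(2\sigma^2-o(1))n$.

Lift this ball to a hemisphere of the same radius in $\mathbb R^{n+1}$, which does not decrease distances. By the Sudakov–Fernique inequality the mean is at most $(n\rho)^{1/2}\ell_{n+1}$. Here $\ell_n$ is the expected maximum, over the unit sphere of $\mathbb R^n$, of a centred Gaussian process with increment variance $|\theta-\theta'|$. Appendix B shows that $\limsup\ell_n/\sqrt n\le2^{-1/4}3^{3/4}$. Letting $\rho\downarrow\sigma$ gives $2\sigma^{3/2}\le2^{-1/4}3^{3/4}$, which is the claim. ■

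Example 4.1 shows that the profit criterion enjoys no such guarantee, even when $d=1$.

## 5 Signs or magnitudes?

Let $\delta=\mathbf 1[r>0]$, and assume that both signs have positive probability given $x$. Following Skouras (1998), put
$$m(x)=E(|r|\,|\,\delta=1,x)+E(|r|\,|\,\delta=0,x),\qquad A(x)=\frac{E(|r|\,|\,\delta=1,x)}{m(x)} .$$
When $A$ is known, the **sign criterion** $\delta-1+A(x)$ is available. (His equations (16) and (21) print $\delta-A(x)$, but his Proposition 2 leads to the form used here. The two agree when $A=\frac12$.) The rescaled sign criterion is
$$\tilde r=m(x)\{\delta-1+A(x)\}=E(r\,|\,\delta,x).$$

**Proposition 7** Under Assumption 2.1, if $r$ and $\tilde r$ are regular, then $R(r,\tilde r)\le R(r,r)$. The inequality is strict unless $v_{\tilde r}=v_r$ almost surely.

Proof: The two criteria have the same conditional mean, so $V_{\tilde r}=V_r$. By Jensen's inequality $v_{\tilde r}\le v_r$. Hence $R(r,\tilde r)=\frac13M(V_r,\gamma_{\tilde r})$, and Proposition 2(c) applies. ■

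The proof also shows that $r\in\mathcal C(\tilde r)$ when $\tilde r$ satisfies Assumption 3.1. Proposition 4 with $y=\tilde r$ then supplies one criterion that is efficient against reweightings of returns and of signs together.

If $|r|$ is independent of $(\delta,x)$, then $m$ is constant and no rescaling is needed. The profit criterion requires $Er^2/(E|r|)^2$ times as many observations as the sign criterion, which confirms Skouras's suggestion in that case. In general the rescaling matters.

**Example 5.1** Let $z=1$ with probability $p$ and $z=-1$ otherwise. Put $\sigma(1)=1$ and $\sigma(-1)=p$. Let $t$ be uniform on $[-1,1]$ and independent of $z$, and let
$$r=\pm\sigma(z),\qquad \Pr(r>0\,|\,x)=\tfrac12\{1+\sigma(z)t\}.$$
Then $A=\frac12$. The profit criterion has $a=v=\sigma^2/2$, while twice the sign criterion has $a=\sigma/2$ and $v=1/2$. By Proposition 2(a), the sign criterion needs
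$$\frac{E\sigma^2}{(E\sigma)^2}\ge\frac1{4p}$$
times as many observations to earn the same profit. This is unbounded as $p\to0$. □

## 6 Conclusion

For a correctly specified linear rule, and under our regularity conditions, matching the estimation criterion to the evaluation criterion brings no asymptotic advantage. One weighting serves every evaluator in the class at least as well as his own criterion does. The reason is that an estimator's own loss is one third of an expected maximum, and is therefore convex in the weights.

Correct specification is essential, since otherwise reweighting can change the rule being estimated. We have treated independent observations, although Propositions 2 to 7 apply to any sampling scheme that produces the same limits. Like Aitken's weights, ours depend on features of the population, and we have not studied their estimation. Nor have we shown that the efficient covariance matrix is unique, or determined whether it minimises the variance of each coefficient separately.

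## 7 Appendices

### Appendix A: Proofs of Propositions 1 and 2

The Gaussian inequalities of Dudley and of Sudakov and Fernique may be found in Adler and Taylor (2007).

**Proof of Proposition 2**

Dudley's bound and scaling give $E\sup_{|h|\le\rho}|W(h)|\le C\sqrt\rho$. Summing over dyadic shells shows that $K=\sup_h|W(h)|/(1+|h|)$ is finite. As a Gaussian supremum, it has all moments. So $Z$ attains its maximum, and $|\hat h|\le C(1+K)$, locally uniformly in $V$. Uniqueness is Lemma 2.6 of Kim and Pollard (1990), because all increments are nondegenerate.

(a) Substitute $h=\lambda^{1/3}\alpha^{-2/3}h'$, and use the fact that $W(s\,\cdot)$ has the law of $\sqrt s\,W$.

(b) The maximum of $Z$ is a supremum of affine functions of $V$. Its maximiser is unique, so its gradient is $-\frac12\hat h\hat h'$. Dominated convergence lets us take expectations. Differentiating the first identity of (a) at $\alpha=1$ gives (1).

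(c) Monotonicity is the Sudakov–Fernique inequality. Now let $W^\circ$ be an independent process with variogram $\gamma^\circ$, and choose $e$ with $\gamma^\circ(e)>0$. Since $EW^\circ(\hat h)=0$, the increase in $M$ is at least
$$E\big[Z(\hat h+e)-Z(\hat h)+W^\circ(\hat h+e)-W^\circ(\hat h)\big]_+ .$$
This is positive, because given $Z$ the increment of $W^\circ$ is a nondegenerate Gaussian variable.

(d) If $\gamma_n\to\gamma$ pointwise and $\gamma$ is a norm, then for each $\varepsilon>0$ we eventually have $(1-\varepsilon)\gamma\le\gamma_n\le(1+\varepsilon)\gamma$. By (a) and (c), $M(\cdot,\gamma_n)\to M(\cdot,\gamma)$ pointwise. These functions are convex and differentiable on an open set, so they and their gradients converge locally uniformly (Rockafellar 1970, Theorems 10.8 and 25.7). ■

**Proof of Proposition 1**

Put $q_\eta=\psi\cdot(\mathbf 1[t+z'\eta>0]-\mathbf 1[t>0])$. By dominated convergence,
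$$-D_\psi(b+\eta)=Eq_\eta=E\int_{-z'\eta}^0G(t,z)\,dt=-\tfrac12\eta'V_\psi\eta+o(|\eta|^2).\tag{10}$$
Conditions 1, 2 and 4 give $Eq_\eta<0$ for $\eta\ne0$. Also
$$E|q_\eta-q_{\eta'}|\le|\eta-\eta'|\,E\{|z|(\bar f\bar v)^{1/2}\},$$
and the last expectation is finite by Cauchy–Schwarz.

The functions $q_\eta$ with $|\eta|\le\rho$ are products of $\psi$ with differences of indicators of halfspaces. They therefore have bounded uniform entropy integral relative to the envelope $|\psi|\mathbf 1[|t|\le\rho|z|]$. This envelope has second moment at most $2\rho E(\bar v|z|)$. The uniform law of large numbers gives consistency. The rate theorem (van der Vaart 1998, Theorem 5.52 and Lemma 19.38) then gives $B^N_\psi-b=O_p(N^{-1/3})$.

With $\eta=N^{-1/3}h$ and $\eta'=N^{-1/3}h'$, conditions 2 and 3 give
$$N^{1/3}E(q_\eta-q_{\eta'})^2\to\gamma_\psi(h-h'),$$
and the left side is at most $|h-h'|E(\bar v|z|)$. The same conditions give the Lindeberg condition for the envelopes. By Theorem 19.28 of the same book, together with (10), the process $N^{-1/3}\sum_iq_{N^{-1/3}h}(r_i,x_i)$ converges weakly to $Z_\psi$ on compact sets. The argmax theorem (Corollary 5.58 there) gives the first limit. Applying (10) to $\phi$ gives the second. ■

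### Appendix B: The constant in Proposition 6

We show that $\limsup\ell_n/\sqrt n\le2^{-1/4}3^{3/4}$. Random landscapes of this type were analysed with the replica method by Fyodorov and Sommers (2007). We use the following consequence of Theorem 1 of Chen and Sen (2017).

Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H_n$ be a centred Gaussian process on the unit sphere of $\mathbb R^n$ with covariance $\xi(\theta\cdot\theta')$. Then, for every positive, nonincreasing, continuous and concave function $\chi$ on $[0,1]$,
$$\lim_{n\to\infty}\frac{E\max H_n}{\sqrt n}\le\frac12\Big\{\xi'(0)\chi(0)+\int_0^1\Big(\xi''\chi+\frac1\chi\Big)dq\Big\}.\tag{11}$$
In their notation $\chi(q)=L-\int_0^q\alpha$. The linear term of $\xi$ acts as their external field, with squared strength $\xi'(0)$, by rotation invariance and concentration of the length of a Gaussian vector.

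Take $\xi(q)=(1-\sqrt{1-q})/\sqrt2$. Its Taylor coefficients are nonnegative and summable, and its process has increment variance $|\theta-\theta'|$. Split this process into a part of degree at most $p$ and an independent remainder. The remainder has increment variance at most $\min(|\theta-\theta'|,\varepsilon_p^2)$, where $\varepsilon_p\to0$. By Dudley's bound, for large $p$ its expected maximum is at most
$$C\sqrt n\int_0^{\varepsilon_p}\sqrt{\log(3/u^2)}\,du ,$$
which is an arbitrarily small multiple of $\sqrt n$.

For the polynomial part, use $\chi(q)=\xi''(\max(q,\frac23))^{-1/2}+\varepsilon$ in (11). This function is concave, because $\xi''^{-1/2}$ is proportional to $(1-q)^{3/4}$. Let $\varepsilon\downarrow0$, and then bound the second derivative of the polynomial by $\xi''$. Since $\xi'(\frac23)=\frac23\xi''(\frac23)$, the resulting bound is
$$\tfrac23\sqrt{\xi''(\tfrac23)}+\int_{2/3}^1\sqrt{\xi''}\,dq=6^{-1/4}+2\cdot6^{-1/4}=2^{-1/4}3^{3/4}.$$
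Letting $p\to\infty$ completes the proof. ■
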